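\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Variance and power bounds for the gap between $L^1$ and $L^2$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $q>p>2$ be finite, and let $X\in L^q$ satisfy $\|X\|_2=1$. Ivanisvili and Stone proved that $\|X\|_1\le 1-CR$, where $C=C(p,q)>0$ and
\[
R=\frac{\big(\|X\|_p^p-1\big)^{\frac{q-2}{q-p}}}{\big(\|X\|_q^q-1\big)^{\frac{p-2}{q-p}}}.
\]
Keeping the optimal value of $C$, we strengthen this to $\|X\|_1^2\le 1-2CR$, and for $p\le4$ further to $\|X\|_1\le(1-R)^C$. For every $p>2$ the last bound holds with the exponent $1/\max\{2,p(p-2)\}$ in place of $C$. This is the best exponent independent of $q$, and it is always within a factor $e^2$ of $C$. As applications we find the best possible bound in terms of $R$ for $(p,q)=(4,6)$, and an endpoint inequality in $L^p\log L$.
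\end{abstract}

\maketitle

\section{Introduction}

\subsection{Bounding the first moment by two higher moments}

Let $X$ be a random variable with $\|X\|_2=1$, where $\|X\|_s=(\E|X|^s)^{1/s}$. Then $\|X\|_1\le1$, and we ask how much smaller $\|X\|_1$ must be when two higher moments are known. Fix finite exponents $q>p>2$, and call $X$ \emph{admissible} if $\|X\|_2=1$ and $\|X\|_q<\infty$. For such $X$ put
\[
R=R(X)=\frac{(\|X\|_p^p-1)^{\theta}}{(\|X\|_q^q-1)^{\theta-1}},\qquad \theta=\frac{q-2}{q-p},
\]
with $R=0$ if $|X|$ is constant. The main theorem of Ivanisvili and Stone \cite{IS} is the inequality
\begin{equation}\label{old}
\|X\|_1\le 1-C(p,q)\,R .
\end{equation}
They express the optimal constant as an infimum over two variables, compute $C(4,6)=1/3$, and give the general estimate
\begin{equation}\label{oldC}
C(p,q)\ge \min\{1,q-2\}^{\theta-1}\,p^{-2\theta}.
\end{equation}

These results have two limitations. We will see that $R<1$ and $C(p,q)\le1/2$, so the right side of \eqref{old} always exceeds $1/2$, although $R\to1$ forces $\|X\|_1\to0$. Also, the right side of \eqref{oldC} tends to zero as $q\downarrow p$, although $C(p,q)$ does not. To state our results, define
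\begin{equation}\label{defC}
\varphi_s(b)=b^s-1-\frac s2(b^2-1),\qquad
C=C(p,q)=\inf_{b>1}\frac{(b-1)^2}{2}\cdot\frac{\varphi_q(b)^{\theta-1}}{\varphi_p(b)^{\theta}} .
\end{equation}

\begin{theorem}\label{main}
Let $q>p>2$ be finite, and let $C$ be given by \eqref{defC}. Then $0<C\le1/2$, and every admissible $X$ satisfies
\begin{equation}\label{var}
\|X\|_1^2\le 1-2CR .
\end{equation}
If $p\le4$, then moreover
\begin{equation}\label{pow}
\|X\|_1\le(1-R)^{C}.
\end{equation}
The constant $C$ cannot be increased in \eqref{old}, \eqref{var} or \eqref{pow}.
\end{theorem}

In particular, the one-variable infimum \eqref{defC} is the optimal constant of \cite{IS}, and both new bounds are strictly smaller than \eqref{old} whenever $R>0$.

\begin{rem}
The inequalities $\|X\|_1^\tau\le1-\tau CR$ become stronger as $\tau>0$ grows. The cases $\tau=1,\,2,\,1/C$ are \eqref{old}, \eqref{var}, \eqref{pow}. Since $R$ can be arbitrarily close to $1$, no $\tau>1/C$ is possible. Thus for $p\le4$ Theorem~\ref{main} gives the largest possible $\tau$. By Theorem~\ref{const} below, $C=1/2$ for some exponents, so $\tau=2$ is the largest power that works for all $p$ and $q$.
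\end{rem}

\begin{rem}
We prove \eqref{var} in a more general form. For every $0<r<2$ and every admissible $X$,
\begin{equation}\label{varr}
\|X\|_r^2\le1-\frac2r\,C_r\,R,\qquad
C_r=\inf_{b>1}|\varphi_r(b)|\,\frac{\varphi_q(b)^{\theta-1}}{\varphi_p(b)^{\theta}}>0,
\end{equation}
and $C_r$ is optimal. Here $C_1=C$, because $\varphi_1(b)=-(b-1)^2/2$.
\end{rem}

The next theorem determines the size of $C$ uniformly in $p$ and $q$. Put
\[
\kappa=\max\{2,\,p(p-2)\},\qquad
\lambda=\frac{(p(p-2))^{\theta}}{(q(q-2))^{\theta-1}} .
\]

\begin{theorem}\label{const}
For all finite $q>p>2$,
\begin{equation}\label{two}
\max\{2,\lambda\}\le\frac1{C(p,q)}\le\min\big\{\kappa,\ \lambda+1+\sqrt{2\lambda+1}\big\}.
\end{equation}
Consequently $1/\kappa\le C\le e^2/\kappa$. We have $C\to1/\kappa$ as $q\to\infty$ with $p$ fixed, and $\lambda C=1+O(1/p)$ as $p\to\infty$, uniformly in $q>p$. Finally, $C=1/2$ if $p\le1+\sqrt3$, and also if $p\le3$ and $q\le6$.
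\end{theorem}

We do not know whether \eqref{pow} holds for $p>4$. It does hold with an explicit exponent that is smaller by a factor of at most $e^2$.

\begin{theorem}\label{expl}
For all finite $q>p>2$, every admissible $X$ satisfies $R<1$ and
\begin{equation}\label{explicit}
\|X\|_1\le(1-R)^{1/\kappa},\qquad
\|X\|_1\le2\,(1-R)^{1/\max\{2,\,p-2\}} .
\end{equation}
For each $p$, the first exponent is the largest one valid for all $q>p$. The second exponent is optimal for each pair $(p,q)$, even if the factor $2$ is replaced by any constant depending on $p$ and $q$.
\end{theorem}

\begin{rem}
A bound of the form \eqref{var} for $(p,q)=(4,6)$, with $(\|X\|_4^4-1)^2/(32\|X\|_6^6)$ in place of $2R/3$, is due to van Handel, as reported in \cite{IS}. For $(p,q)=(3,4)$, \eqref{var} also follows by applying the Cauchy--Schwarz inequality to the covariance of $|X|$ and $|X|^2$. Simi\'c's log-convexity theorem \cite{Si} gives an inequality like \eqref{old} with the different exponents $\frac{q-1}{q-p}$ and $\frac{p-1}{q-p}$. The H\"older step in our proof of Theorem~\ref{const} is a pointwise form of his theorem.

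The reduction to random variables with two values belongs to the Markov--Krein theory \cite{KS} and is also the starting point of \cite{IS}. It describes the largest $\|X\|_1$ for prescribed $\|X\|_p$ and $\|X\|_q$, in general only implicitly. Our examples for the optimality of $C$ are of the kind used by Sason and Verd\'u \cite[Theorem~1]{SV} for ratios of $f$-divergences. To obtain the nonlinear bounds with no loss in $C$, we compare the first-order conditions at an extremal counterexample with the definition \eqref{defC}.
\end{rem}

\subsection{An application to fourth and sixth moments}

The pair $(4,6)$ was used in \cite{IS} to estimate the $L^1$ Poincar\'e constant of the hypercube, which Han and Wang \cite{HW} have since determined by another method. For this pair we can find the best bound for $\|X\|_1$ at every value of $R$.

\begin{corollary}\label{foursix}
Let $(p,q)=(4,6)$, so that $R=(\|X\|_4^4-1)^2/(\|X\|_6^6-1)$. Then every admissible $X$ satisfies
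\[
\|X\|_1^2\le\frac{3(1-R)}{3-R},
\]
and equality is attained for each value of $R$ in $[0,1)$.
\end{corollary}

\subsection{An application to $L^p\log L$}

Inequality \eqref{old} gives no gap unless some moment of order greater than $p$ is finite. Since $\kappa$ does not depend on $q$, we can replace that moment by a logarithmic one.

\begin{corollary}\label{endpoint}
Let $p>2$. If $\|X\|_2=1$, $|X|$ is not constant, and $\E|X|^p\log|X|<\infty$, then
\[
\|X\|_1^{\max\{2,\,p(p-2)\}}\le
1-(\|X\|_p^p-1)\exp\left(-(p-2)\frac{\E|X|^p\log|X|}{\|X\|_p^p-1}\right).
\]
\end{corollary}

\section{Proofs}

For $0\le a<1<b$, let $X_{a,b}$ equal $b$ with probability $w=(1-a^2)/(b^2-a^2)$, and $a$ otherwise. Then
\[
\|X_{a,b}\|_2=1,\qquad \|X_{a,b}\|_1=\frac{1+ab}{a+b}.
\]
We will often use the identity $\theta(p-2)=(\theta-1)(q-2)$, or equivalently $\theta p-(\theta-1)q=2$.

\subsection{Proof of Theorem \ref{main}}

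For $b>1$ we have $\varphi_s(b)>0$ if $s>2$, and $\varphi_s(b)<0$ if $0<s<2$. Also $\varphi_s(b)\sim\frac12s(s-2)(b-1)^2$ as $b\to1$. Hence the function under the infimum in \eqref{varr} is positive and continuous, and its limits are
\begin{equation}\label{limits}
\frac{r(2-r)}{\lambda}\quad\text{as }b\downarrow1,\qquad \frac r2\quad\text{as }b\to\infty .
\end{equation}
Thus $0<C_r\le r/2$.

For $A,B>0$, differentiation in $t$ gives
\begin{equation}\label{young}
\max_{t>0}\big(\theta t^{p-2}A-(\theta-1)t^{q-2}B\big)=\frac{A^\theta}{B^{\theta-1}} .
\end{equation}
Therefore the functions
\[
f_t(y)=\theta t^{p-2}y^{p/2}-(\theta-1)t^{q-2}y^{q/2},\qquad y\ge0,\ t>0,
\]
satisfy
\begin{equation}\label{lin}
f_t(y)\le y,\qquad R(X)=\max_{t>0}\big(\E f_t(|X|^2)-f_t(1)\big)
\end{equation}
for all $y\ge 0$ and all admissible $X$. The following lemma describes an extremal counterexample to a bound of the form $F(\|X\|_r)+R\le1$.

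\begin{lem}\label{ext}
Let $0<r<2$, and let $F\in C^1[0,1]$ satisfy $F'>0$ on $(0,1]$ and $F(1)\le1$. Suppose that $F(\|X\|_r)+R(X)>1$ for some admissible $X$. Then there are $0<a<1<b$ and $t>0$ such that, with
\[
f=f_t,\qquad M=\|X_{a,b}\|_r,\qquad k=\tfrac12F'(M)M^{1-r}a^{r-2},
\]
we have
\begin{gather}
1-F(M)<\E f(X_{a,b}^2)-f(1)\le R(X_{a,b}),\label{e1}\\
f'(1)-f'(a^2)+1-F(M)=k-\tfrac12MF'(M),\label{e2}\\
f(b^2)-f(a^2)-f'(a^2)(b^2-a^2)=\tfrac{2k}{r}\,a^2|\varphi_r(b/a)|,\label{e3}\\
f'(b^2)>f'(1),\label{e4}\\
2C_rk\le r.\label{e5}
\end{gather}
\end{lem}

\begin{proof}
Since $F(1)\le1$, the variable $|X|$ is not constant. Replacing $X$ by $\min\{|X|,n\}$ for large $n$ and normalizing, we may assume that $0\le X\le L$ for some finite $L$. For a bounded $Z\ge0$ with $v=\E Z^2$, put
\[
J_t(Z)=\E f_t(Z^2)-f_t(v)-v+vF\big(\|Z\|_r/\sqrt v\big),
\]
and let $J_t(0)=0$. By \eqref{lin}, $J_t(X)>0$ for some $t$. The functional $J_t$ is weakly continuous on the compact set of laws on $[0,L]$, so it attains a positive maximum there. Since $J_t(sZ)=s^2J_{st}(Z)$ for $s>0$, we may change $t$ and $L$ so that a maximizer $Z$ has $\E Z^2=1$. It is not constant, because $J_t\le0$ on constants. Hence $M=\|Z\|_r\in(0,1)$.

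Write $f=f_t$, and set
\begin{gather*}
\beta=F'(M)M^{1-r}>0,\qquad \gamma=f'(1)+1-F(M)+\tfrac12MF'(M),\\
\psi(x)=f(x^2)-\gamma x^2+\frac{\beta}{r}x^r .
\end{gather*}
Let $\mu$ be the law of $Z$, and let $x\in[0,L]$. The derivative of $J_t$ along $(1-h)\mu+h\delta_x$ at $h=0$ is $\psi(x)-\E\psi(Z)$, and it is nonpositive. So every point of the support of $\mu$ maximizes $\psi$ on $[0,L]$. The point $0$ is not a maximum, since $\psi(0)=0$ and $\psi(x)\sim\beta x^r/r$ as $x\downarrow0$.

If the support contained three points, the lower two would be interior maxima. Then $\psi-\E\psi(Z)$ would have at least five positive zeros, counted with multiplicity. But it is a nontrivial combination of the five powers $1,x^r,x^2,x^p,x^q$, so by Descartes' rule of signs it has at most four. Thus $Z$ has the law of $X_{a,b}$ for some $0<a<1<b\le L$, and
\[
\psi'(a)=0,\qquad \psi(b)=\psi(a),\qquad \psi'(b)\ge0 .
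\]

Now \eqref{e1} follows from $J_t(Z)>0$ and \eqref{lin}. The condition $\psi'(a)=0$ reads $\gamma=f'(a^2)+k$, which is \eqref{e2}. Substituting this and $\beta=2ka^{2-r}$ in $\psi(b)=\psi(a)$ gives \eqref{e3}. The condition $\psi'(b)\ge0$ reads
\[
f'(b^2)-f'(1)\ge1-F(M)+\tfrac12\beta\,(M^r-b^{r-2}).
\]
Here $F(M)<1$ and $M^r=\E Z^r\ge b^{r-2}\E Z^2=b^{r-2}$, which proves \eqref{e4}. Finally, the left side of \eqref{e3} equals
\[
a^2\big(\theta(ta)^{p-2}\varphi_p(b/a)-(\theta-1)(ta)^{q-2}\varphi_q(b/a)\big).
\]
By \eqref{young} and the definition of $C_r$, this is at most $a^2|\varphi_r(b/a)|/C_r$. This proves \eqref{e5}.
\end{proof}

\emph{Proof of \eqref{varr} and \eqref{var}.} If \eqref{varr} fails, Lemma~\ref{ext} applies with $F(x)=1-r(1-x^2)/(2C_r)$. Then $2C_rk=r(M/a)^{2-r}$. Since $M>a$, this contradicts \eqref{e5}. Inequality \eqref{var} is the case $r=1$.

For \eqref{pow} we need one more property of the extremal pair.

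\begin{lem}\label{low}
If $r=1$ and $p\le4$, then the numbers in Lemma~\ref{ext} satisfy $F(M)>aM$.
\end{lem}

\begin{proof}
We have $f''(y)=y^{p/2-2}(A-By^{(q-p)/2})$ with $A,B>0$. By \eqref{e4}, the second factor is positive somewhere in $(1,b^2)$, and hence on $(0,1]$. Since $p\le4$, it follows that $f''$ is positive and nonincreasing on $(0,1]$. Put
\[
\varepsilon=\frac ab,\qquad \eta=\frac{2a^2}{1+a^2}\in(0,1),\qquad d=\frac{f'(1)-f'(a^2)}{1-a^2}>0 .
\]
For $r=1$ we have $F'(M)=2ak$ and $1-aM=(1-a^2)/(1+\varepsilon)$. So \eqref{e2} becomes
\begin{equation}\label{F}
1-F(M)=(1-a^2)\Big(\frac{k}{1+\varepsilon}-d\Big)=(1-aM)\big(k-(1+\varepsilon)d\big).
\end{equation}
It therefore suffices to prove $k-(1+\varepsilon)d<1$.

The right side of \eqref{e3} is now $k(b-a)^2$. This and the concavity of $f'$ on $[a^2,1]$ give
\[
\frac{f(b^2)-f(a^2)}{b^2-a^2}=f'(a^2)+k\,\frac{1-\varepsilon}{1+\varepsilon},\qquad
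\frac{f(1)-f(a^2)}{1-a^2}\ge f'(a^2)+\frac{d(1-a^2)}2 .
\]
The difference of the two left sides is $(\E f(X_{a,b}^2)-f(1))/(1-a^2)$. By \eqref{e1} and \eqref{F},
\[
\frac{k}{1+\varepsilon}-d<k\,\frac{1-\varepsilon}{1+\varepsilon}-\frac{d(1-a^2)}2 .
\]
Since $2/(1+a^2)=2-\eta$, this is the same as
\begin{equation}\label{d}
(1+\varepsilon)d>(2-\eta)k\varepsilon .
\end{equation}

Next, $f(0)=f'(0)=0$ and $f''\ge d$ on $(0,a^2]$. Hence $f(a^2)\ge0$ and $f'(a^2)\ge da^2$. Divide \eqref{e3} by $b^2$ and use $f(b^2)\le b^2$. Then use \eqref{d} and $a^2(2-\eta)=\eta$. We obtain
\begin{align*}
1&\ge k(1-\varepsilon)^2+da^2(1-\varepsilon^2)
>k(1-\varepsilon)^2+\eta k\varepsilon(1-\varepsilon)\\
&=k-(2-\eta)k\varepsilon+(1-\eta)k\varepsilon^2
>k-(1+\varepsilon)d,
\end{align*}
where the last step uses \eqref{d} again.
\end{proof}

\emph{Proof of \eqref{pow}.} Let $p\le4$ and $F(x)=x^{1/C}$. Suppose that $F(\|X\|_1)+R>1$ for some admissible $X$, and apply Lemma~\ref{ext} with $r=1$. Then
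\[
2Ck=\frac{CF'(M)}{a}=\frac{F(M)}{aM}>1
\]
by Lemma~\ref{low}. This contradicts \eqref{e5}.

\emph{Optimality.} Fix $b>1$ and let $a\uparrow1$, so that $w\to0$ and $1-a=O(w)$. For $X=X_{a,b}$ and each fixed $s>0$,
\[
\E X^s-1=\E\varphi_s(X)=w\varphi_s(b)+O(w^2).
\]
Therefore $R\to0$ and
\begin{equation}\label{sharp}
\frac{1-\|X\|_r}{R}\longrightarrow\frac{|\varphi_r(b)|}{r}\cdot\frac{\varphi_q(b)^{\theta-1}}{\varphi_p(b)^\theta}.
\end{equation}
Expanding the inequalities to first order in $R$ and taking the infimum over $b$, we see that the constants in \eqref{old}, \eqref{var}, \eqref{pow} and \eqref{varr} cannot be increased. \qed

\subsection{Proof of Theorem \ref{const}}

Write $c=1/b\in(0,1)$ and
\[
N(s)=b^{-s}\varphi_s(b)=1-\frac s2c^{s-2}+\frac{s-2}2c^s,\qquad
K_{p,q}(c)=\frac{2N(p)^\theta}{(1-c)^2N(q)^{\theta-1}} .
\]
Then $1/C=\sup_{0<c<1}K_{p,q}(c)$. The first inequality in \eqref{two} follows from \eqref{limits}.

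For fixed $c$, the derivative $N'(s)$ is $c^s$ times an increasing affine function of $s$. It vanishes somewhere in $(0,2)$, because $N(0)=N(2)=0$. Hence $N'$ is positive and log-concave on $[2,\infty)$. In particular $N(q)\ge N(p)$, and so
\begin{equation}\label{Kup}
K_{p,q}(c)\le\frac{2N(p)}{(1-c)^2}\le\frac2{(1-c)^2}.
\end{equation}
Consider $D(c)=\kappa(1-c)^2-2N(p)$ as a function on $[0,1]$. We have $D(0)\ge0$, $D(1)=0$, and
\[
D'(c)=(1-c)\big[p(p-2)(c^{p-3}+c^{p-2})-2\kappa\big].
\]
The bracket is convex in $\log c$ and nonpositive at $c=1$. So $D'$ changes sign at most once, from positive to negative, and $D\ge0$. By \eqref{Kup}, $1/C\le\kappa$.

Taylor's formula for $y^{s/2}$ gives
\[
\varphi_s(b)=\frac{s(s-2)}4I(s),\qquad I(s)=\int_1^{b^2}(b^2-y)\,y^{s/2-2}\,dy .
\]
By H\"older's inequality, $I(p)^\theta/I(q)^{\theta-1}\le I(2)$. Also $I(2)\le bI(1)=2b(b-1)^2$. Thus $K=K_{p,q}(c)$ satisfies $cK\le\lambda$, while \eqref{Kup} gives $(1-c)K\le\sqrt{2K}$. Adding these, we get $K\le\lambda+\sqrt{2K}$, that is, $K\le\lambda+1+\sqrt{2\lambda+1}$. This proves \eqref{two}.

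Since $q/p\le(q-2)/(p-2)=\theta/(\theta-1)$, we have
\[
\lambda=p(p-2)\Big(\frac{p(p-2)}{q(q-2)}\Big)^{\theta-1}
\ge p(p-2)\Big(\frac{\theta-1}{\theta}\Big)^{2(\theta-1)}\ge e^{-2}p(p-2).
\]
Moreover $\lambda\to p(p-2)$ as $q\to\infty$. With \eqref{two}, these facts give $C\le e^2/\kappa$ and both asymptotic statements. If $p\le1+\sqrt3$, then $\kappa=2$ and hence $C=1/2$.

It remains to treat $p\le3$, $q\le6$. The log-concavity of $N'$ shows that
\[
\frac{N(s)}{N'(s)}=\int_0^{s-2}\frac{N'(s-u)}{N'(s)}\,du
\]
increases for $s>2$, so $\log N$ is concave there. The number $\theta\log N(p)-(\theta-1)\log N(q)$ is the value at $2$ of the secant of $\log N$ through $p$ and $q$. By concavity it is nondecreasing in both $p$ and $q$. Therefore $K_{p,q}\le K_{p,6}\le K_{3,6}$. Finally,
\[
2N(3)=(1-c)^2(2+c),\qquad N(6)=(1-c^2)^2(1+2c^2),
\]
and $(1+c/2)^2\le(1+c)(1+c^2/4)$. Hence
\[
K_{3,6}(c)^3=\frac{8(1+c/2)^4}{(1+c)^2(1+2c^2)}\le\frac{8(1+c^2/4)^2}{1+2c^2}\le8,
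\]
and $C=1/2$ in this range as well. \qed

\subsection{Proof of Theorem \ref{expl}}

Let $\ell=\max\{p,4\}$. We must prove $F(\|X\|_1)+R\le1$ for $F(x)=x^\kappa$ and for $F(x)=(x/2)^{\ell-2}$. Either inequality also gives $R<1$. By \eqref{e1}, it is enough to consider $X=X_{a,b}$ with $0<a<1<b$. Put
\[
c=\frac1b,\qquad M=\|X\|_1=\frac{a+c}{1+ac},\qquad \omega=\frac{a^2(1-c^2)}{1-a^2c^2},
\]
and
\[
\rho(s)=c^{s-2}(\E X^s-1)=1-c^{s-2}-\omega\big(1-(ac)^{s-2}\big).
\]
The derivative $\rho'$ is a nontrivial combination of two exponentials, so it has at most one zero. That zero lies in $(0,2)$, since $\rho(0)=\rho(2)=0$. As $\rho>0$ on $(2,\infty)$, it increases there, and
\[
R=\frac{\rho(p)^\theta}{\rho(q)^{\theta-1}}\le\rho(p)\le\rho(\ell).
\]

For $\nu=(\ell-2)/2\ge1$, the function $\sinh(\nu u)/\sinh u$ is nondecreasing in $u>0$. Comparing its values at $u=-\log c$ and $u=-\log(ac)$ gives
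\[
\frac{1-(ac)^{2\nu}}{1-a^2c^2}\ge a^{\nu-1}\,\frac{1-c^{2\nu}}{1-c^2}.
\]
Substituting this in the formula for $\rho(\ell)$, we obtain
\begin{equation}\label{prod}
R\le(1-c^{\ell-2})(1-a^{\ell/2}).
\end{equation}
Since $\ell/2\le\ell-2$, it follows that $1-R\ge\max\{a,c\}^{\ell-2}\ge(M/2)^{\ell-2}$. This is the second bound in \eqref{explicit}.

For $p\le4$ the first bound follows from \eqref{pow} and $C\ge1/\kappa$. Let $p>4$. Denote by $U\ge V>0$ the numbers $-\log a$ and $-\log c$ in decreasing order. Then \eqref{prod} reads
\[
R\le(1-e^{-\alpha U})(1-e^{-\beta V}),
\]
where $\alpha,\beta$ are $p/2$ and $p-2$ in some order. In particular $\alpha\ge2$ and $\kappa=2\alpha\beta$. Also $M=\cosh\frac{U-V}2\big/\cosh\frac{U+V}2$. Since $\tanh x\ge\frac xU\tanh U$ on $[0,U]$,
\[
\log\frac1M=\int_{(U-V)/2}^{(U+V)/2}\tanh x\,dx\ge\frac V2\tanh U\ge\frac V4(1-e^{-2U}).
\]
By concavity, $1-e^{-\sigma x}\ge\sigma(1-e^{-x})$ for $x\ge0$ and $0\le\sigma\le1$. Taking $\sigma=2/\alpha$ and $x=\alpha U$ gives
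\[
\kappa\log\frac1M\ge\beta V\cdot\frac\alpha2(1-e^{-2U})\ge\beta V(1-e^{-\alpha U}).
\]
Taking $\sigma=1-e^{-\alpha U}$ and $x=\beta V$ now gives
\[
1-M^\kappa\ge(1-e^{-\alpha U})(1-e^{-\beta V})\ge R .
\]

It remains to prove optimality. By \eqref{sharp}, any exponent that is valid in the first bound is at most $C(p,q)$, and $C(p,q)\to1/\kappa$ as $q\to\infty$. For the second bound we use two families. If $a=0$ and $b\to\infty$, then $M=c$ and
\[
1-R=1-\frac{(1-c^{p-2})^\theta}{(1-c^{q-2})^{\theta-1}}\sim\theta M^{p-2},
\]
so the exponent cannot exceed $1/(p-2)$. If $a>0$ is fixed and $b\to\infty$, then $M\to a$ and $1-R\to a^2$. Letting $a\downarrow0$ shows that it cannot exceed $1/2$. \qed

\subsection{Proof of Corollary \ref{foursix}}

The claim is $F(\|X\|_1)+R\le1$ with $F(x)=2x^2/(3-x^2)$. By \eqref{e1}, it is enough to check it for $X=X_{a,b}$ with $0<a<1<b$. In that case
\[
\E X^4-1=(1-a^2)(b^2-1),\qquad \E X^6-1=(1-a^2)(b^2-1)(1+a^2+b^2).
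\]
With $M=(1+ab)/(a+b)$, we get
\[
\frac R{1-R}=\frac{(1-a^2)(b^2-1)}{2+a^2b^2}
=\frac{1-M^2}{M^2}\cdot\frac{(1+ab)^2}{2+a^2b^2}\le\frac32\cdot\frac{1-M^2}{M^2},
\]
because $3(2+a^2b^2)-2(1+ab)^2=(ab-2)^2$. This is equivalent to $F(M)+R\le1$. Equality holds when $b=2/a$, and along this family $R$ takes every value in $(0,1)$. For $R=0$ take $X=1$. \qed

\subsection{Proof of Corollary \ref{endpoint}}

First let $X$ be bounded, and put $H(s)=\log(\E|X|^s-1)$ for $s>2$. As $q\downarrow p$,
\[
\log R=H(p)-(p-2)\frac{H(q)-H(p)}{q-p}\longrightarrow H(p)-(p-2)H'(p),
\]
where $H'(p)=\E|X|^p\log|X|\big/(\|X\|_p^p-1)$. Passing to the limit in $\|X\|_1^\kappa\le1-R$ proves the claim for bounded $X$. In general, apply it to $\min\{|X|,n\}$ normalized in $L^2$, and let $n\to\infty$. All the expectations converge by dominated convergence. \qed

\end{document}
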